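# A Short Proof of Rao's Sample Size Theorem for Lipschitz Fusion Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Rao gives the number of training examples that suffices to replace the unknown probabilities in a Lipschitz fusion rule by empirical frequencies. We prove it from one integral and the inequality $x(1-x)\le 1/4$, with no auxiliary lemma and no quoted concentration inequality. The examples are independent and identically distributed, and their number is fixed. The quantity bounded is the probability that the sample meets Rao's size condition and the empirical decision still differs from the exact one. The proof gives both of Rao's confidence levels, for all detector outputs at once, and allows his constant $r\ge 2$ to be any $r>1$.

**Keywords and Phrases:** Decision fusion, Lipschitz rule, sample size, likelihood ratio.

## 1 Introduction

Combining the decisions of several detectors is a classical problem (Dasarathy [4]). When the error probabilities are known, optimal fusion rules are available for independent detectors (Chair and Varshney [1]) and for correlated ones (Drakopoulos and Lee [5]). Rao [12] asked how well such rules work when the probabilities are estimated from examples. Other sample-based fusers were studied by Rao and Iyengar [14], and Rao [13] later treated rules of bounded variation, with a weaker guarantee.

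Suppose that the fusion center receives the vector $u$ of local decisions and chooses $H_1$ over $H_0$ when

$$R(p,u)>0. \tag{T.1}$$

Here $p=(p_1,\ldots,p_n)$ is a vector of unknown probabilities, and $R$ is Lipschitz in $p$ with constant $L$. The empirical test replaces $p$ by the frequencies $\hat p$ observed in $l$ examples. Write

$$m(t)=\left\lceil \frac{r^2nL^2}{2t^2}\ln(2/\delta)\right\rceil,\qquad m(0)=\infty .$$

Rao's main result [12, Theorem 3.2] states that, for $r\ge2$, a sample of size $m(R(\hat p,u))$ implements (T.1) with confidence $1-n\delta$ or $2^{-n}-\delta(1-2^{-n})$.

The only proof of this theorem known to us is Rao's. It has three components, and we shorten or remove each.

1. *A binomial tail bound* is quoted (Okamoto [10], Hoeffding [6]). We derive it in one displayed line and a summation.
2. *A conversion between margins* is needed, because the accuracy of the estimates is chosen in terms of the unknown $|R(p,u)|$. It uses $|R(\hat p,u)|\le 2|R(p,u)|$, which is justified only once the estimates are known to be accurate. We choose the accuracy in terms of $l$, as one does for a confidence interval, and this step disappears.
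3. *An inductive lemma* on intersections of events supplies the second confidence level. We deduce that level from the first in one line.

A fair comparison should also allow Rao's argument to be completed by the simplest available proof of the tail bound. The textbook proof applies Markov's inequality to an exponential moment, factors that moment, bounds each factor by a separate lemma, and optimizes a parameter. The stability proof in Mulzer's survey [9, Section 3.5] and the combinatorial proof of Kuszmaul [7] lose constants in the exponent, which matter here.

The closest argument to ours is the likelihood ratio proof (Chen [2], Morin and Mulzer [8], and [9, Section 3.4], where Devroye and Lugosi are also credited). It compares two coins, shows that their likelihood ratio is monotone in the number of heads, and evaluates the ratio at the threshold in terms of relative entropy. A separate proof of Pinsker's inequality then gives the exponent that Rao needs.

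We take the comparison of two coins from that argument. We take the use of $x(1-x)\le1/4$ from the standard proof of Pinsker's inequality (Cover and Thomas [3], Polyanskiy and Wu [11]). Applying this estimate directly to each binomial term removes the monotonicity step, the relative entropy and the separate inequality. Both ingredients are classical, and their combination may well be folklore. Our contribution is the resulting proof of the fusion theorem, and we claim no new tail bound.

Section 2 states the assumptions. Section 3.1 contains the entire proof, and Section 3.2 adds a version for sample sizes chosen from the data. Section 4 shows by an example that two stronger readings of the theorem are false.

## 2 Preliminaries

The training examples $(u^1,H^1),(u^2,H^2),\ldots$ are independent and identically distributed. Each $p_i$ is the probability of an event $P_i$ determined by one example, and $\hat p_i$ is the fraction of the first $l$ examples in which $P_i$ occurs. The events $P_1,\ldots,P_n$, and hence the detectors, may depend on one another in any way. We assume that $0<\delta<1$, that $L>0$, and that

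$$|R(x,u)-R(y,u)|\le L\|x-y\|$$

for all $u$ and all $x,y\in[0,1]^n$, where the norm is Euclidean.

Since $\hat p$ depends on the sample, Rao's size condition is itself a random event. It is meant to be checked on a sample of given size (see [12, Remark 3.1]). Accordingly, *confidence* $1-\lambda$ means that, for each fixed $l$,

$$P\big[\,l\ge m(R(\hat p,u))\text{ and the empirical and exact tests disagree}\,\big]<\lambda. \tag{2.1}$$

This includes the case $l=m(R(\hat p,u))$.

## 3 Empirical Implementation of Lipschitz Rules

### 3.1 Fixed Sample Size

**Theorem 3.1** *Under the assumptions of Section 2, fix $r>1$ and a sample size $l\ge1$. There is an event $G$, with*

$$P(G)>1-n\delta\qquad\text{and}\qquad P(G)>2^{-n}-\delta(1-2^{-n}),$$

*on which the following holds. For every $u$ such that $l\ge m(R(\hat p,u))$ or $l\ge m(R(p,u))$, the numbers $R(\hat p,u)$ and $R(p,u)$ are both positive or both negative.*

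**Proof:** Define $\epsilon>0$ by $2l\epsilon^2=\ln(2/\delta)$. Consider an event of probability $q$, and put $a=q+\epsilon$. We claim that its frequency exceeds $a$ with probability less than $\delta/2$. This is trivial unless $0<q<a<1$. In that case let $b_k(x)=\binom lk x^k(1-x)^{l-k}$. For $la<k\le l$, the inequality $x(1-x)\le 1/4$ gives

$$\ln\frac{b_k(a)}{b_k(q)}=\int_q^a\frac{k-lx}{x(1-x)}\,dx>\int_q^a4l(a-x)\,dx=2l\epsilon^2=\ln\frac2\delta . \tag{3.1}$$

Hence $\sum_{k>la}b_k(q)<\frac\delta2\sum_{k>la}b_k(a)\le\frac\delta2$, as claimed.

Let $G$ be the event that $|\hat p_i-p_i|\le\epsilon$ for all $i$. The claim, applied to the $n$ events $P_i$ and their complements, gives $P(G)>1-n\delta$. Since $n\le 2^n-1$, we also have

$$P(G)\ge2^{-n}P(G)>2^{-n}(1-n\delta)\ge 2^{-n}-\delta(1-2^{-n}).$$

Finally, let $t$ be one of $R(\hat p,u)$ and $R(p,u)$, with $l\ge m(t)$. This condition says that $|t|\ge rL\sqrt n\,\epsilon$. On $G$ we therefore have

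$$|R(\hat p,u)-R(p,u)|\le L\sqrt n\,\epsilon<|t|,$$

so both numbers have the sign of $t$. □

**Remark 3.1** For $r\ge2$, the condition on $R(\hat p,u)$ gives Rao's theorem with both confidence levels. Taking $\delta=\lambda/n$ gives the version for all $r>1$ that is announced in the introduction of [12], although the proof there requires $r\ge2$. As $r$ approaches 1, the required sample size falls to about a quarter of its value at $r=2$. Since $G$ does not depend on $u$, the bound (2.1) also holds when $u$ is random or is selected after training.

**Remark 3.2** Every proof of the theorem must yield a binomial tail bound. Take $n=L=1$ and $R(x,u)=|x-q|$, where $q=p_1$. Then $R(p,u)=0$, so the two tests disagree whenever the size condition holds. Thus (2.1) becomes $P[\,|\hat p_1-q|\ge r\epsilon\,]<2e^{-2l\epsilon^2}$. In our proof, this unavoidable part is (3.1) and the summation after it.

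### 3.2 Sample Size Chosen from the Data

Theorem 3.1 does not depend on this subsection. We record that the same integral also handles a sample size chosen from the data, provided that the comparison of margins used in Rao's proof holds. The summation over first crossings below is the classical argument of Ville [15].

**Corollary 3.1** *Under the assumptions of Section 2, fix $u$ with $R(p,u)\ne0$, and put*

$$l_0=\frac{nL^2}{2R(p,u)^2}\ln(2/\delta).$$

*With probability at least $1-n\delta$, the empirical and exact tests agree at $u$ for all $l\ge l_0$ simultaneously. This covers every $l$, however chosen, for which $l\ge m(R(\hat p,u))$ and $|R(\hat p,u)|\le r|R(p,u)|$.*

**Proof:** Put $\epsilon=|R(p,u)|/(L\sqrt n)$, so that $2l_0\epsilon^2=\ln(2/\delta)$. Record the occurrences of an event of probability $q$ as a binary sequence, and put $a=q+\epsilon$. Call a string *bad* if it has length $l\ge l_0$ and contains $k\ge la$ ones. The sequence almost surely has no bad prefix unless $0<q<a\le1$, so assume these inequalities.

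The computation (3.1), with a weak inequality, shows that the probability of a bad string under bias $q$ is at most $\delta/2$ times its probability under bias $a$. (If $a=1$, then $k=l$ and the first integrand is $l/x$.) The bad strings with no bad proper prefix describe disjoint events, so their probabilities under bias $a$ sum to at most 1. Hence a bad prefix occurs with probability at most $\delta/2$.

Apply this to each $P_i$ and its complement. With probability at least $1-n\delta$, we have $|\hat p_i-p_i|<\epsilon$ for all $i$ and all $l\ge l_0$. Then $|R(\hat p,u)-R(p,u)|<|R(p,u)|$, and the tests agree. The last assertion follows because its two conditions imply $l\ge l_0$. □

## 4 Example

We show that the confidence $1-n\delta$ cannot be claimed conditionally on the size condition, or for a sample that is enlarged until the condition first holds.

Consider one detector, and let $p_1$ be the probability that it is correct. The rule that follows the detector when $p_1>1/2$ has $R(x,u)=x-1/2$ at $u=H_1$, so $n=L=1$. Fix this $u$, and take $\delta<1/2$ and $p_1=1/2$. The condition $l\ge m(R(\hat p,u))$ reads

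$$|\hat p_1-1/2|\ge r\sqrt{\frac{\ln(2/\delta)}{2l}}. \tag{4.1}$$

Interchanging correct and incorrect answers preserves their joint distribution and the condition (4.1), but it reverses the empirical decision. This has two consequences.

(i) For any $l$ at which (4.1) is possible, the conditional probability of disagreement given (4.1) is $1/2$.

(ii) By the law of the iterated logarithm, (4.1) almost surely holds for some $l$. Stopping at the first such $l$ gives disagreement with probability $1/2$.

Neither failure is caused by the tie $R(p,u)=0$. The probability of deciding $H_0$ is continuous in $p_1$ in case (i). It is also continuous in case (ii) if we count only stops before a large fixed time. Both error probabilities therefore still exceed $\delta$ when $p_1$ is slightly greater than $1/2$.

## 5 Conclusions

For independent, identically distributed examples and a fixed sample size, Rao's theorem in the sense of (2.1) follows from a termwise comparison of two binomial distributions and the Lipschitz condition. The proof needs no moment generating function, relative entropy, optimization, induction or conversion between margins, and it applies to every $r>1$. A guarantee for unrestricted stopping would require a different size condition, as Section 4 shows.
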